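# Performative Stability from One Sample: Tight Bounds for Arbitrary Known Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirev, Baltadzhiev and Konstantinov showed that every VC class can be learned from one sample of the initial distribution, provided the performative effect is known and has a special form. They suggested that simulated retraining might extend such guarantees to more general effects. We determine how far this extension can go when individuals respond to the deployed model by an arbitrary known rule. Finding even a performatively stable mixture requires $\Omega(\log L)$ samples, where $L$ is the Littlestone dimension, and is possible for all rules exactly when $L$ is finite. The lower bound is tight. For every set of $N$ halfspaces, at fixed dimension and accuracy, the sample complexity is $\Theta(\log\log N)$, exponentially below the $O(\log N)$ given by online learning. The upper bound holds for all finite semialgebraic classes of bounded complexity. Finally, for every VC class with $L=\infty$, a learner needs $T$ samples even when retraining is guaranteed to reach nearly zero risk in $T$ rounds.

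## 1 Introduction

A deployed classifier changes the population that it classifies: applicants revise their files, and drivers revise their routes. Performative prediction (Perdomo et al., 2020) models this by letting the test distribution depend on the model.

Kirev et al. (2025) introduced a one-shot version of the problem. Their learner knows how the population reacts, sees one sample drawn before any deployment, and receives no feedback. They proved that finite VC dimension suffices under linear posterior drifts and certain bounded reweightings. They also adapted repeated empirical risk minimization (RERM) by simulating every round on the same sample, and proposed its analysis as a route to more general distribution maps.

For general maps, no infinite class can be learned to optimality (Section 3.1). Retraining, however, aims only at an equilibrium. Moreover, a learner who knows the map can compute how each sampled individual would react to *every* model. We ask how many individuals such a learner needs.

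**Contributions** First, we prove that every class of Littlestone dimension $L$ needs $\Omega(\log L)$ samples to reach a stable mixture, for some known deterministic map that changes only features (Section 4.1). Thus the VC guarantee does not extend to general maps, even for thresholds on the line.

Next, we show that this bound is tight (Section 4.2). We construct a nested binary search that stays within one fixed set of polylogarithmically many models, whatever small errors its estimates contain. For any $N$ halfspaces, with dimension, accuracy and confidence fixed, the resulting picture is as follows.

| Goal | Known map | Samples | Source |
|---|---|---|---|
| Optimal classifier | linear drift | $O(1)$ | Kirev et al. (2025) |
| Optimal classifier | arbitrary response | $\Theta(\log N)$ | elementary, Section 3.1 |
| Stable mixture | arbitrary response | $O(\log N)$ | via Farina and Perdomo (2026a) |
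| Stable mixture | arbitrary response | $\Theta(\log\log N)$ | this paper |

Finally, we consider the promise that retraining succeeds within $T$ rounds (Section 5). For every VC class of infinite Littlestone dimension, at least $T$ samples remain necessary. In the worst case, no way of reusing data improves on a fresh batch per round by more than a logarithmic factor.

## 2 Related Work

**Performative Prediction** Farina and Perdomo (2026a) showed that no-regret learning yields stable mixtures without continuity assumptions on the map, and we use their equilibrium notion. Simulating their reduction with one new individual per round gives $O(\log N/\epsilon^2)$ samples for $N$ hypotheses, the best earlier bound we know for our problem. Farina and Perdomo (2026b) study the number of deployments. Rodemann et al. (2026) prove generalization bounds for retraining on one sample under Wasserstein-Lipschitz maps.

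**Strategic Classification** Strategic responses can make a VC class unlearnable. Filmus et al. (2026) give examples of VC dimension one and recover learnability under geometric definability assumptions. These results concern optimality. Our upper bound concerns stability, and it restricts only the hypothesis class.

**Adaptive data analysis** Generic methods answer $q$ adaptive statistical queries from about $\sqrt q$ samples (Bassily et al., 2016), which is still polynomial in $\log N$ for a search of depth $\log N$. The classical lower bounds use an analyst who holds secrets (Hardt and Ullman, 2014). Elder (2016) and Nissim et al. (2023) study analysts with no inside knowledge of the distribution. Our maps are entirely public.

Several ingredients of our proofs come from earlier work. Counting possible transcripts appears in Dwork et al. (2015), and stopping at an ambiguous comparison in Bun et al. (2017). Our slab recursion follows the planar weak-net argument of Alon et al. (1992). Beimel et al. (2019) search coordinate by coordinate to learn halfspaces privately. Section 5 adapts the interior-point codes of Bun et al. (2015), the successive removal of users in Hardt and Ullman (2014), and the secret sharing of Ito et al. (1987).

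## 3 Framework

### 3.1 Basic Setup

Let $\mathcal X$ be infinite, let $\mathcal Y=\{-1,1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We make the usual measurability assumptions and take logarithms to base two. A *model* is a function $p:\mathcal X\to[0,1]$ giving the probability of predicting $1$. Classifiers are special models. We write $\ell(p,z)$ for the probability that $p$ misclassifies $z=(x,y)$.

The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest $L$ for which there are points $(x_v)_{v\in\mathcal Y^{<L}}$ such that every $\omega\in\mathcal Y^L$ has an $h\in\mathcal H$ with $h(x_{\omega_{<j}})=\omega_j$ for all $j$. It is infinite if there is no largest such $L$.

**Response maps** A *response map* $K$ assigns to each model $p$ a Markov kernel $K_p$ on $\mathcal X\times\mathcal Y$. The shifted distribution $\tilde{\mathcal D}(p)$ is obtained by drawing $z\sim\mathcal D$ and then drawing from $K_p(\cdot\mid z)$. The learner knows $K$ but not $\mathcal D$.

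Strategic manipulations are response maps. So are the linear drifts of Kirev et al., which keep $x$ and redraw the label with a probability depending on the old label and the prediction.

**Performative risk and stability** Put $R_p(q)=\mathbb E_{z\sim\tilde{\mathcal D}(p)}\ell(q,z)$ and $\mathrm{PR}(p)=R_p(p)$. For a distribution $\mu$ over models, define
$$\mathrm{gap}(\mu)=\mathbb E_{p\sim\mu}\mathrm{PR}(p)-\inf_{h\in\mathcal H}\mathbb E_{p\sim\mu}R_p(h).$$
This is the gain available from retraining on the data that $\mu$ generates.

**Definition 3.1.** Let $n_{\mathcal H,K}(\epsilon,\delta)$ be the least $n$ for which some learner, given $n$ i.i.d. samples from any $\mathcal D$, returns $\mu$ with $\mathrm{gap}(\mu)\le\epsilon$ with probability at least $1-\delta$. The class is *stably learnable relative to $K$* if this number is finite for all $\epsilon,\delta\in(0,1)$. We write $n_{\mathcal H}=\sup_K n_{\mathcal H,K}$.

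**Definition rationale** Under arbitrary maps, the cost of finding an optimal classifier depends only on the size $N$ of the class. Let each individual's features encode a uniformly random subset of $\mathcal H$ containing an unknown $h^*$. When $h$ is deployed, the individual adopts the predicted label if $h$ is in its subset, and the opposite label otherwise. Then $\mathrm{PR}(h^*)=0$, and every other hypothesis has risk $1/2$.

There are at most $2^{Nn}$ samples of $n$ subsets, each with likelihood at most $2^{-(N-1)n}$. So a uniformly random $h^*$ is found with probability at most $2^n/N$. Hoeffding's inequality gives the matching $O(\log N)$ upper bound. Stability is the natural weaker goal, since it is what retraining seeks.

### 3.2 Geometric Classes

**Definition 3.2.** A class is *$(k,s)$-geometric* if there are vectors $w_h\in\mathbb R^k$ and, for each $x$, affine functions $f_{x,1},\dots,f_{x,s}$ on $\mathbb R^k$ and a function $\Phi_x:\{0,1\}^s\to\mathcal Y$, such that
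$$h(x)=\Phi_x\big(\mathbf 1\{f_{x,1}(w_h)\ge0\},\dots,\mathbf 1\{f_{x,s}(w_h)\ge0\}\big).$$

**Example instantiations** Halfspaces in $\mathbb R^d$ are $(d+1,1)$-geometric. Any family defined by boundedly many polynomial inequalities of bounded degree in boundedly many parameters is geometric: take $w_h$ to be the vector of monomials. This includes boxes, decision trees and ReLU networks of fixed architecture.

Every finite class of VC dimension one is $(1,2)$-geometric. For a fixed $h_0\in\mathcal H$, any two of the sets $\{h:h(x)\ne h_0(x)\}$ are nested or disjoint. They are therefore intervals in a suitable ordering of $\mathcal H$.

## 4 Stable Learnability under Arbitrary Response Maps

### 4.1 Lower Bound

Our first result applies to every class. It allows the learner to be randomized, improper and computationally unbounded.

**Theorem 4.1.** *Let $\mathrm{Ldim}(\mathcal H)\ge L\ge3$. There are a deterministic, label-preserving response map and a finite family of initial distributions with the following properties.*

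1. *For each distribution, some $h^*\in\mathcal H$ has $\mathrm{PR}(h^*)=0$ and $R_p(h^*)\le1/16$ for every model $p$.*
2. *For each learner using $n$ samples, some distribution in the family satisfies*
$$\mathbb P[\mathrm{gap}(\mu)\le1/8]\le5\exp\Big(-\frac{L-2}{2\cdot8^n}\Big).$$

*In particular, $n_{\mathcal H}(1/8,1/2)\ge\frac13\log\frac{L-2}{5}$.*

In the construction, each individual knows most of a hidden path through a Littlestone tree. This is enough for the population to expose any wrong model. A small sample nevertheless misses some steps of the path altogether. Combining the theorem with the online reduction gives a characterization.

**Corollary 4.1.** *A class is stably learnable relative to every response map if and only if its Littlestone dimension is finite.*

### 4.2 A Matching Upper Bound

The online reduction uses a number of samples roughly linear in $L$, which leaves an exponential gap. For geometric classes we close it in favor of the lower bound.

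**Theorem 4.2.** *For all $k,s\ge1$ and $\epsilon\in(0,1)$ there is a constant $C(k,s,\epsilon)$ such that every $(k,s)$-geometric class of $N\ge4$ hypotheses satisfies*
$$n_{\mathcal H}(\epsilon,\delta)\le C(k,s,\epsilon)\big(\log\log N+\log(1/\delta)\big).$$
*The learner uses only models that are mixtures of hypotheses in $\mathcal H$.*

The difficulty is that the sample misrepresents the response to some models, and the map can steer an adaptive search toward them. To prevent this, we track the mixtures that outperform every model examined so far. They form a convex set, so the possible values of any quantile form an interval.

A binary search can empty this interval. We arrange that, under all accurate estimates, the search either makes the same turn or finishes early. A bounded number of nested searches suffices, so a union bound over $(\log N)^{O(1)}$ models completes the proof.

**Corollary 4.2.** *Fix $d\ge1$, $\epsilon\le1/8$ and $\delta\le1/2$. For all sufficiently large $N$, every set $\mathcal H$ of $N$ distinct halfspace classifiers on $\mathbb R^d$ has*
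$$n_{\mathcal H}(\epsilon,\delta)=\Theta(\log\log N),$$
*with constants depending only on $d,\epsilon,\delta$.*

**Remark 4.1.** Tightness refers to the dependence on $N$. Our constant is $2^{O(1/\epsilon^2)}$ for thresholds and grows rapidly with $k$. We make no claim of computational efficiency.

## 5 Learnability when Retraining Converges

One might hope to avoid Theorem 4.1 by assuming that retraining works on the population. Call $h_0,h_1,\ldots\in\mathcal H$ a *retraining path* if
$$R_{h_t}(h_{t+1})\le\inf_{h\in\mathcal H}R_{h_t}(h)+1/4\qquad\text{for all }t.$$
With a new batch for each round, $T$ steps can be simulated from $O(T(d_{\rm VC}+\log(T/\delta)))$ samples, where $d_{\rm VC}$ is the VC dimension. The adapted RERM of Kirev et al. uses one batch throughout. The next result shows that no learner can avoid the factor $T$ for general maps.

**Theorem 5.1.** *Let $\mathcal H$ have finite VC dimension and infinite Littlestone dimension. For all $T\ge1$ and $\gamma\in(0,1/8)$, there are a deterministic, label-preserving response map and a finite family of initial distributions with the following properties.*

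1. *For each distribution, every retraining path satisfies $\mathrm{PR}(h_t)\le\gamma$ for all $t\ge T$.*
2. *For each learner that uses fewer than $T$ samples and returns $h\in\mathcal H$, some distribution in the family satisfies $\mathbb P[\mathrm{PR}(h)\ge1/2-\gamma]\ge1-\gamma$.*

The learner is asked only for a good final classifier and need not follow a retraining path. In the construction, each step of progress reveals which sampled individual made it possible, and that individual is of no help in later steps. The population carries out this tracing itself, so the map needs no secrets.

## 6 Conclusion

Knowing the performative map does not make finite VC dimension sufficient for stability. For halfspaces, it does permit a sample size that is doubly logarithmic in the size of the class, and this rate is optimal. Our hard maps are worst-case constructions, and they do not satisfy the bounded-density assumption of Kirev et al.

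Two questions remain open. We do not know whether bounded VC dimension can replace the geometric assumption in Theorem 4.2, or whether its constant can be made polynomial in $1/\epsilon$.

## References

- Alon, Bárány, Füredi, Kleitman (1992). Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*.
- Alon, Livni, Malliaris, Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Beimel, Moran, Nissim, Stemmer (2019). Private center points and learning of halfspaces. *COLT*.
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Bun, Nissim, Stemmer, Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Bun, Steinke, Ullman (2017). Make up your mind: the price of online queries in differential privacy. *SODA*.
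- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Elder (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- Farina, Perdomo (2026a). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Farina, Perdomo (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- Filmus, Moran, Nesterova, Rosenfeld, Shlimovich (2026). Strategic PAC learnability via geometric definability. arXiv:2605.13426.
- Hardt, Ullman (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Ito, Saito, Nishizeki (1987). Secret sharing scheme realizing general access structure. *Globecom*.
- Kirev, Baltadzhiev, Konstantinov (2025). PAC learnability in the presence of performativity. arXiv:2510.08335.
- Nissim, Stemmer, Tsfadia (2023). Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452.
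- Perdomo, Zrnic, Mendler-Dünner, Hardt (2020). Performative prediction. *ICML*.
- Rakhlin, Sridharan, Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*.
- Rodemann, Fischer-Abaigar, Bailie, Muandet (2026). Performative learning theory. arXiv:2602.04402.
- Shalev-Shwartz, Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.

# Supplementary Material

## A Proofs

In the lower bounds, an individual's initial features encode a *record*. There are finitely many possible records, and we fix a public injection of them into $\mathcal X$. Wherever a response is not specified, the individual stays in place.

### A.1 Proof of Theorem 4.1

**Step 1: the instance.** Take a shattered tree of depth $L$, and follow the edge $+1$ and then the edge $-1$. Call the two points passed $x^{+1}$ and $x^{-1}$. With $m=L-2$, the remaining subtree gives points $(x_v)_{v\in\mathcal Y^{<m}}$ and hypotheses $(h_\omega)_{\omega\in\mathcal Y^m}$ such that
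$$h_\omega(x_{\omega_{<j}})=\omega_j,\qquad h_\omega(x^y)=y.$$

Under $\mathcal D_\omega$, the label $y$ is uniform and independent of the record $z\in\{-1,0,1\}^m$. The coordinates of $z$ are independent, with $z_j=\omega_j$ with probability $7/8$ and $z_j=0$ otherwise.

A model $p$ defines a path $\pi=\pi(p)$ recursively: $\pi_j=1$ if $p(x_{\pi_{<j}})\ge1/2$, and $\pi_j=-1$ otherwise. When $p$ is deployed, the individual finds the first $j$ with $z_j=-\pi_j$. If this index exists and $z_j=y$, it moves to $x_{\pi_{<j}}$. Otherwise it moves to $x^y$. This rule does not depend on $\omega$.

**Step 2: stability identifies $\omega$.** If $\pi(p)=\omega$, everyone moves to $x^y$, so $R_p(h_\omega)=0$. This applies in particular to $p=h_\omega$.

Otherwise, let $j^*$ be the first index at which $\pi(p)$ and $\omega$ differ. With probability $7/8$ we have $z_{j^*}\ne0$. In that case $j=j^*$, and $h_\omega$ classifies the response correctly. If also $y=\omega_{j^*}$, then $p$ errs on the response with probability at least $1/2$. Hence $\mathrm{PR}(p)\ge7/32$.

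The classifier $h_\omega$ can err only if $z_{j^*}=0$, the index $j$ exists, and $y=z_j$. Hence $R_p(h_\omega)\le1/16$. This proves part 1 and gives
$$\mathrm{gap}(\mu)\ge\tfrac5{32}\,\mu\{p:\pi(p)\ne\omega\}.$$
So $\mathrm{gap}(\mu)\le1/8$ implies $\mu\{p:\pi(p)=\omega\}\ge1/5$.

**Step 3: the sample does not identify $\omega$.** Draw $\omega$ uniformly. Let $Z\sim\mathrm{Bin}(m,8^{-n})$ count the coordinates that are zero in all sampled records. Given the sample and the learner's randomness, $\omega$ is uniform on $2^Z$ values. Therefore
$$\mathbb E\,\mu\{p:\pi(p)=\omega\}\le\mathbb E\,2^{-Z}=(1-8^{-n}/2)^m\le\exp(-m8^{-n}/2).$$
Markov's inequality and averaging over $\omega$ prove part 2. The final claim follows because $5e^{-5/2}<1/2$. ∎

### A.2 Proof of Corollary 4.1

If the dimension is infinite, apply Theorem 4.1 for every $L$, encoding the records in disjoint subsets of $\mathcal X$. The resulting maps combine into one map for which no finite sample size suffices.

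Suppose the dimension is $L<\infty$. We follow the reduction of Farina and Perdomo (2026a), using two published facts.

- There is a rule that chooses $p_t$ from $z_1,\dots,z_{t-1}$ and, on every sequence, satisfies $\sum_{t\le n}\ell(p_t,z_t)\le\inf_h\sum_{t\le n}\ell(h,z_t)+O(\sqrt{Ln\log n})$ (Ben-David et al., 2009).
- Every random sequence satisfies $\mathbb E\sup_h\big|\sum_{t\le n}(\ell(h,z_t)-\mathbb E[\ell(h,z_t)\mid z_{<t}])\big|=O(\sqrt{Ln\log n})$ (Rakhlin et al., 2015).

Let $z_t$ be the simulated response of the $t$-th individual to $p_t$. Given $z_{<t}$, its law is $\tilde{\mathcal D}(p_t)$. Let $\mu$ be uniform on $p_1,\dots,p_n$. Then $n\,\mathrm{gap}(\mu)$ is at most the sum of the regret bound, the supremum above, and $|\sum_t(\mathrm{PR}(p_t)-\ell(p_t,z_t))|$. The last term has expectation at most $\sqrt n$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.2

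Identify $h$ with $w_h$, and let $\Delta$ be the simplex of distributions on $\mathcal H$. Each $\nu\in\Delta$ defines the model $\nu[x]=\nu\{h:h(x)=1\}$. Put
$$\|\nu-\nu'\|=\sup_x|\nu[x]-\nu'[x]|,\qquad\gamma=\frac{\epsilon}{8s+4}.$$
Fix a finite set $\mathcal Q\subset\Delta$ that contains a point within distance $\gamma$ of every $\nu\in\Delta$.

**Step 1: tables and selectors.** A *table* $A$ assigns to each $p\in\mathcal Q$ a linear function $A_p$ on $\Delta$ such that $A_p(\nu)\le\|p-\nu\|$ for all $\nu$. The true table is
$$A_p(\nu)=R_p(p)-R_p(\nu).$$
Its empirical counterpart is also a table. The defining condition concerns each row separately, so combining rows of two tables gives a table.

Write $|A-A'|_Q=\max_{p\in Q,\nu\in\Delta}|A_p(\nu)-A'_p(\nu)|$, omitting the subscript when $Q=\mathcal Q$. For $Q\subseteq\mathcal Q$, define the convex set of *survivors*
$$V(Q,A,\lambda)=\{\nu\in\Delta:A_p(\nu)>\lambda\text{ for all }p\in Q\}.$$
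Our aim is to make this set empty.

A *selector* $F$ maps tables to subsets of $\mathcal Q$, and satisfies $F(A')=F(A)$ whenever $A'$ and $A$ agree on the rows in $F(A)$. Define its enlargement
$$F^\xi(A)=\bigcup_{A':\,|A'-A|\le\xi}F(A').$$

**Lemma A.1.** *Let $F$ be a selector.*

1. *If $|A'-A|_{F^\xi(A)}\le\xi$, then $F(A')\subseteq F^\xi(A)$.*
2. *$F^\xi$ is a selector.*

*Proof.* For part 1, let $A''$ equal $A'$ on $F^\xi(A)$ and equal $A$ elsewhere. Then $|A''-A|\le\xi$, so $F(A'')\subseteq F^\xi(A)$. Thus $A'$ agrees with $A''$ on $F(A'')$, and $F(A')=F(A'')$.

For part 2, suppose $A'$ agrees with $A$ on $F^\xi(A)$. Applying part 1 to every table within $\xi$ of $A'$ gives $F^\xi(A')\subseteq F^\xi(A)$. The two tables then agree on $F^\xi(A')$, and the same argument gives the reverse inclusion. ∎

We now fix the constants. Set $c(0,\eta)=1$ and $r(0,\eta)=0$. For $j\ge1$, with $m=\lceil2/\eta^2\rceil$, set
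$$c(j,\eta)=m\,c(j-1,m^{-2}),\qquad r(j,\eta)=m+r(j-1,m^{-2}).$$
Put
$$B=(1+1/\gamma)^{2^{2^s+s\,c(k,\gamma)}},\qquad M=N^{2^k},\qquad\Lambda=1+\log M,$$
$$\xi_t=2^{-t-1}\epsilon,\qquad\lambda_t=\epsilon-\xi_t.$$
Note that $\lambda_{t+1}=\lambda_t+\xi_{t+1}$.

A property of convex subsets of $\Delta$ is *$t$-achievable* if there is a selector $F$ such that, for every table $A$, the set $V(F(A),A,\lambda_t)$ has the property and
$$|F^{\xi_t}(A)|\le B\Lambda^t.$$
Any consequence of a $t$-achievable property is $t$-achievable. We call a set-valued map *monotone* if it preserves inclusion.

**Step 2: a binary search that tolerates estimation error.**

**Lemma A.2.** *Let $J$ be a monotone map from convex subsets of $\Delta$ to possibly empty intervals of an ordered set of size at most $M$. Suppose that "$j\notin J(V)$" is $t$-achievable for every $j$. Then "$J(V)=\emptyset$" is $(t+1)$-achievable.*

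*Proof.* Let $F_j$ achieve "$j\notin J(V)$". Define
$$E_j(A)=F_j^{\xi_{t+1}}(A),\qquad J_j(A)=J\big(V(E_j(A),A,\lambda_{t+1})\big),\qquad J_j^*(A)=J\big(V(F_j(A),A,\lambda_t)\big).$$
The interval $J_j^*(A)$ does not contain $j$. Whenever $|A'-A|\le\xi_{t+1}$, we have
$$F_j(A)\subseteq E_j(A')\subseteq F_j^{\xi_t}(A),\qquad J_j(A')\subseteq J_j^*(A).\tag{1}$$
The first two inclusions follow from the definition of enlargement and the triangle inequality. The last follows from the first and monotonicity, because $A'_p(\nu)>\lambda_{t+1}$ implies $A_p(\nu)>\lambda_t$.

On input $A$, start with the whole ordered set $I$ and repeat the following while $I$ is nonempty. Take its median $j$. If $J_j(A)$ is empty, stop. Otherwise, by (1) with $A'=A$, it lies strictly on one side of $j$. Restrict $I$ to that side.

Let $F(A)$ be the union of $E_j(A)$ over the visited medians. By Lemma A.1, each $E_j$ is a selector, and the decision at $j$ depends only on the rows in $E_j(A)$. Hence $F$ is a selector.

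The interval $J(V(F(A),A,\lambda_{t+1}))$ is contained in every visited $J_j(A)$, and hence in the final $I$. When the search stops, one of these sets is empty. So $F$ attains the required property.

It remains to bound the enlargement. Fix $A$ and consider the runs on all tables $A'$ within $\xi_{t+1}$ of it. By (1), any run that continues past $j$ turns toward $J_j^*(A)$, which does not depend on $A'$. All these runs therefore follow prefixes of one path of at most $\Lambda$ medians. At median $j$ they select a subset of $F_j^{\xi_t}(A)$. Thus $|F^{\xi_{t+1}}(A)|\le\Lambda\cdot B\Lambda^t$. ∎

**Step 3: from quantiles to nets.** Call $W\subset\mathbb R^j$ an *$\eta$-net* for a measure if every convex set disjoint from $W$ has measure at most $\eta$.

**Lemma A.3.** *Let $P\subset\mathbb R^j$ satisfy $|P|^{2^j}\le M$. Let $\mathcal M$ be a monotone map from convex subsets of $\Delta$ to convex sets of probability measures on $P$. Suppose that, for every $W$ with $|W|\le c(j,\eta)$, the property "$W$ is an $\eta$-net for no member of $\mathcal M(V)$" is $t$-achievable. Then "$\mathcal M(V)=\emptyset$" is $(t+r(j,\eta))$-achievable.*

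*Proof.* We use induction on $j$. For $j=0$, the one-point set $W=\mathbb R^0$ is a net for every measure, so the two properties coincide.

Let $j\ge1$ and $m=\lceil2/\eta^2\rceil$. Let $P_1$ be the set of first coordinates of points of $P$. Call $a\in P_1$ an *$i$-th quantile* of $\nu$ if
$$\nu\{w_1<a\}\le i/m\le\nu\{w_1\le a\}.$$
Every measure on $P$ has an $i$-th quantile for each $i\in[m]$. For a sequence $\theta$ of at most $m$ elements of $P_1$, let $\mathcal M_\theta(V)$ consist of the members of $\mathcal M(V)$ for which each $\theta_i$ is an $i$-th quantile. This map is monotone and has convex values.

*Sequences of length $m$.* Fix such a $\theta$, and define $\phi:P^2\to\mathbb R^{j-1}$ as follows. If the segment $[u,v]$ meets a hyperplane $\{w_1=\theta_i\}$, choose one intersection point and delete its first coordinate. Otherwise put $\phi(u,v)=0$. Let $\nu^\phi$ be the law of $\phi(u,v)$ for independent $u,v\sim\nu$, and define
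$$\mathcal M'(V)=\mathrm{conv}\{\nu^\phi:\nu\in\mathcal M_\theta(V)\}.$$
This map is monotone and has convex values. Its measures live on the set $\phi(P^2)$, which has at most $|P|^2$ points.

Suppose $W'$ is an $m^{-2}$-net for a convex combination $\sum_a\alpha_a\nu_a^\phi$ with $\nu_a\in\mathcal M_\theta(V)$. We claim that $W=\{\theta_1,\dots,\theta_m\}\times W'$ is an $\eta$-net for $\bar\nu=\sum_a\alpha_a\nu_a\in\mathcal M(V)$.

Let $C$ be convex and disjoint from $W$. Its slices $C_i=\{w':(\theta_i,w')\in C\}$ are convex and disjoint from $W'$. The hyperplanes cut $\mathbb R^j$ into open slabs, each of $\nu_a$-measure at most $1/m$. So two independent points fall in the same open slab with probability at most $1/m$. If they do not, and both lie in $C$, then their image under $\phi$ lies in some $C_i$. By Jensen's inequality,
$$\bar\nu(C)^2\le\sum_a\alpha_a\nu_a(C)^2\le\frac1m+\sum_{i=1}^m\sum_a\alpha_a\nu_a^\phi(C_i)\le\frac2m\le\eta^2.$$
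This proves the claim.

Consequently, for every $W'$ of size at most $c(j-1,m^{-2})$, the property "$W'$ is an $m^{-2}$-net for no member of $\mathcal M'(V)$" follows from a $t$-achievable property. By induction, "$\mathcal M'(V)=\emptyset$" is $(t+r(j-1,m^{-2}))$-achievable. This property is equivalent to "$\mathcal M_\theta(V)=\emptyset$".

*Removing one quantile.* For $\theta$ of length $i-1$, let
$$J(V)=\{a\in P_1:\mathcal M_{(\theta,a)}(V)\ne\emptyset\}.$$
The map $J$ is monotone, and $J(V)$ is empty exactly when $\mathcal M_\theta(V)$ is.

The set $J(V)$ is also an interval. Suppose $a^-<a<a^+$, where $a^\pm$ is an $i$-th quantile of $\nu^\pm\in\mathcal M_\theta(V)$. Then
$$\nu^+\{w_1\le a\}\le i/m\le\nu^-\{w_1\le a\}.$$
Some convex combination of $\nu^-$ and $\nu^+$ gives this event probability exactly $i/m$. It has $a$ as an $i$-th quantile, so $a\in J(V)$.

Lemma A.2 therefore takes us from all sequences of length $i$ to all sequences of length $i-1$, raising the achievability index by one. After $m$ such steps we reach the empty sequence, for which $\mathcal M_\theta=\mathcal M$. ∎

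**Step 4: a net leaves boundedly many possibilities.** Fix $W\subset\mathbb R^k$ with $|W|\le c(k,\gamma)$. We show that "$W$ is a $\gamma$-net for no member of $V$" is $0$-achievable.

Define the *type* of $x$ to consist of $\Phi_x$ and the bits $\mathbf 1\{f_{x,i}(w)\ge0\}$ for $i\le s$ and $w\in W$. There are at most $2^{2^s+s|W|}$ types. If $x$ and $x'$ have the same type, then $\{h:h(x)\ne h(x')\}$ is covered by the $2s$ convex sets
$$\{f_{x,i}\ge0>f_{x',i}\},\qquad\{f_{x',i}\ge0>f_{x,i}\},\qquad i\le s.$$
All of these are disjoint from $W$. So $|\nu[x]-\nu[x']|\le2s\gamma$ whenever $W$ is a $\gamma$-net for $\nu$.

Choose one representative of each type. Group the measures that have $W$ as a $\gamma$-net according to their values $\lfloor\nu[x]/\gamma\rfloor$ at the representatives. There are at most $B$ groups, each of diameter at most $(4s+1)\gamma$.

For each group choose $p\in\mathcal Q$ within $\gamma$ of one member. Every member $\nu$ then satisfies $A_p(\nu)\le(4s+2)\gamma=\lambda_0$ in every table. The constant selector consisting of these models achieves the property.

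**Step 5: the learner.** Apply Lemma A.3 with $j=k$, $\eta=\gamma$, $P=\{w_h\}$ and $\mathcal M(V)=V$. By Step 4, "$V=\emptyset$" is $r$-achievable for $r=r(k,\gamma)$. Let $F$ be the corresponding selector.

The learner simulates the response of its sample to every $p\in\mathcal Q$ and forms the empirical table $\hat A$. Since $V(F(\hat A),\hat A,\lambda_r)$ is empty, the finite minimax theorem gives a distribution $\mu$ on $F(\hat A)$ with
$$\max_{h\in\mathcal H}\mathbb E_{p\sim\mu}\hat A_p(h)\le\lambda_r.$$
The learner returns $\mu$.

Let $A$ be the true table and put $Q^*=F^{\xi_r}(A)$. This set does not depend on the sample, and $|Q^*|\le B\Lambda^r$. For each fixed $p$, the simulated responses are i.i.d. from $\tilde{\mathcal D}(p)$.

The class has at most $(sq+1)^k$ patterns on $q$ points, so $d_{\rm VC}$ is bounded in terms of $k$ and $s$. Uniform convergence to accuracy $\xi$ with failure probability $\delta'$ takes $O((d_{\rm VC}+\log(1/\delta'))/\xi^2)$ samples (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). By a union bound over $Q^*$,
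$$n=O\Big(\xi_r^{-2}\big(d_{\rm VC}+\log B+r\log\Lambda+\log(1/\delta)\big)\Big)$$
samples ensure $|\hat A-A|_{Q^*}\le\xi_r$ with probability at least $1-\delta$.

On this event, Lemma A.1 gives $F(\hat A)\subseteq Q^*$. Hence
$$\mathrm{gap}(\mu)=\max_h\mathbb E_{p\sim\mu}A_p(h)\le\lambda_r+\xi_r=\epsilon.$$
In the sample bound, only $\Lambda=1+2^k\log N$ grows with $N$. ∎

### A.4 Proof of Corollary 4.2

The upper bound is Theorem 4.2. For the lower bound, discard the at most two constant classifiers. A generic line meets the distinct boundary hyperplanes in distinct points. At least $(N-2)/2$ of the classifiers have the same orientation along this line, and so restrict to distinct thresholds. Binary search shows that $q$ distinct thresholds have Littlestone dimension at least $\lfloor\log q\rfloor$. Now apply Theorem 4.1. ∎

### A.5 Proof of Theorem 5.1

Choose an even integer $G\ge4T/\gamma$, and integers $U\ge2d_{\rm VC}T^2(G+1)/\gamma$ and $b\ge d_{\rm VC}G/\gamma$. Each individual has a *rank* $r\in[G]$ and a *tag* $u\in[U]$, drawn independently and uniformly. Its label is $-1$ if $r\le G/2$ and $+1$ otherwise. Let $\mathcal T$ be the family of subsets of $[U]$ of size at most $T$, in a fixed order.

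**Step 1: a code with hidden ranks.** Define ordered sets by $\Pi_0=\{*\}$ and
$$\Pi_j=\{0,\dots,b\}^{\Pi_{j-1}\times\mathcal T},\qquad1\le j\le G+1.$$
Both the coordinates and the strings are ordered lexicographically. The coordinates $(\pi,\cdot)$ form *block* $\pi$. Put $\Pi=\Pi_{G+1}$. A *code* consists of secret strings $\beta_j\in\Pi_j$, for $1\le j\le G+1$, whose digits are independent and uniform on $\{1,\dots,b\}$.

Set $\mathrm{rk}_0(*)=0$. For $w\in\Pi_j$, set $\mathrm{rk}_j(w)=j$ if $w\ge\beta_j$. Otherwise set $\mathrm{rk}_j(w)=\mathrm{rk}_{j-1}(\pi)$, where $\pi$ is the first block in which $w$ and $\beta_j$ differ. Among strings below $\beta_j$, this block is nondecreasing in $w$. By induction, $\mathrm{rk}=\mathrm{rk}_{G+1}$ is nondecreasing on $\Pi$.

For $\pi\in\Pi_{j-1}$, let $e_j(\pi)\in\Pi_j$ agree with $\beta_j$ on the blocks before $\pi$ and be zero elsewhere. Then $e_j(\pi)<\beta_j$, and $\mathrm{rk}_j(e_j(\pi))=\mathrm{rk}_{j-1}(\pi)$. The *codeword*
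$$w_r=e_{G+1}\circ\dots\circ e_{r+1}(\beta_r)$$
therefore has rank $r$, and $w_1<\dots<w_G$.

An individual with tag $u$ receives all digits $\beta_j(\pi,\tau)$ with $u\notin\tau$. It estimates $\mathrm{rk}(w)$ by running the recursion while ignoring the coordinates it lacks. The estimate is correct if, at every level, it holds the true first differing coordinate or no such coordinate exists. So for each $w$, at most $(G+1)T$ tags give a wrong estimate.

**Lemma A.4.** *Fix $c\in[G]$ and $\tau\in\mathcal T$. Condition on the digits given to tags in $\tau$, and on any collection of codewords other than $w_c$ and $w_{c+1}$. Then every fixed $w\in\Pi$ has rank $c$ with probability at most $1/b$.*

*Proof.* Condition further on all $\beta_j$ with $j\ne c+1$. Let $\pi^-$ be the predecessor of $\beta_c$ in $\Pi_c$, which exists because $\beta_c$ has nonzero digits. Consider the digit $\beta_{c+1}(\pi^-,\tau)$.

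No tag in $\tau$ receives this digit. Codewords of rank above $c+1$ do not depend on $\beta_{c+1}$. A codeword of rank below $c$ applies $e_{c+1}$ to some $\pi\le\pi^-$, so it reads only blocks before $\pi^-$. The digit is therefore still uniform.

If the recursion for $w$ reaches level $c+1$, it does so with a string $w'$ determined by $w$ and $\beta_{c+2},\dots,\beta_{G+1}$. Rank $c$ requires $w'$ to agree with $\beta_{c+1}$ on every block before $\beta_c$, including block $\pi^-$. This has probability at most $1/b$. ∎

**Step 2: histories and records.** A *history* is a sequence $\sigma=((v_1,c_1),\dots,(v_t,c_t))$ with $t\le T$, $v_i\in\Pi$ and $c_i\in[G]$. Give every history of length less than $T$ an independent code, with rank function $\mathrm{rk}^\sigma$ and codewords $w_r^\sigma$.

A history is *valid* if $\mathrm{rk}^{\sigma_{<i}}(v_i)=c_i$ for all $i$. Rank $r$ is *revoked* at $\sigma$ if $r\in\{c_i,c_i+1\}$ for some $i$. Revocation depends only on the written history, and not on any secret.

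An individual's record contains $(r,u)$, its digits for every code, and $w_r^\sigma$ for every $\sigma$ of length less than $T$ at which $r$ is not revoked. Each choice of the secrets defines one initial distribution.

**Step 3: embedding into $\mathcal H$.** A class of infinite Littlestone dimension contains arbitrarily long threshold patterns, that is, points $a_j$ and hypotheses $h_i$ with $h_i(a_j)=1$ exactly when $i\le j$ (Alon et al., 2019, Theorem 3).

Color each increasing $(d_{\rm VC}+1)$-tuple of these points by a labeling that $\mathcal H$ does not realize on it. Ramsey's theorem gives arbitrarily long monochromatic subsequences. On such a subsequence, each $h\in\mathcal H$ has at most $d_{\rm VC}$ adjacent pairs labeled $(-1,+1)$. Otherwise, choosing one point from each of $d_{\rm VC}+1$ such pairs would realize the forbidden labeling.

Index a long enough subsequence as $a_{\sigma,v}$, with $|\sigma|<T$ and $v\in\Pi$, ordered first by $\sigma$ in any fixed order and then by $v$. Write $v^+$ for the successor of $v$. A *candidate* of $h$ is a pair $(\sigma,v)$ with
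$$h(a_{\sigma,v})=-1,\qquad h(a_{\sigma,v^+})=1.$$
There are at most $d_{\rm VC}$ candidates. Let $\mathrm{st}(h)$ be the longest valid history of the form $\sigma\cdot(v,c)$ with $(\sigma,v)$ a candidate. Break ties in a fixed order, and take the empty history if there is none.

**Step 4: the response map.** When $h$ is deployed, an individual computes $\mathrm{st}(h)$ using its own rank estimates. This needs at most $d_{\rm VC}T$ rank evaluations, whose arguments are determined by $h$.

- If it obtains $\sigma$ with $|\sigma|<T$, and its rank $r$ is not revoked at $\sigma$, it moves to $a_{\sigma,w_r^\sigma}$.
- If it obtains a history $\sigma\cdot(v,c)$ of length $T$, it moves to $a_{\sigma,v}$ when its label is $-1$, and to $a_{\sigma,v^+}$ otherwise.

This rule depends only on $h$ and the record. Call an individual *regular* if it computes $\mathrm{st}(h)$ correctly and its rank is not revoked there. The fraction of individuals that are not regular is at most
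$$\frac{d_{\rm VC}T^2(G+1)}U+\frac{2T}G\le\gamma.$$

**Step 5: retraining succeeds.** Some hypothesis classifies all regular responses correctly, so $\inf_{h'}R_h(h')\le\gamma$. Any $h'$ with $R_h(h')<1/2-\gamma$ is correct on at least one regular individual of each label.

Suppose $\sigma=\mathrm{st}(h)$ has length less than $T$. Such an $h'$ then has a candidate $(\sigma,v)$ with $w_r^\sigma\le v<w_{r'}^\sigma$ for some $r\le G/2<r'$. By monotonicity, $\mathrm{rk}^\sigma(v)\in[G]$. Therefore
$$|\mathrm{st}(h')|>|\mathrm{st}(h)|.\tag{2}$$

If instead $|\mathrm{st}(h)|=T$, then $\mathrm{PR}(h)\le\gamma$. In this case $h'$ shares the candidate defining $\mathrm{st}(h)$, so $|\mathrm{st}(h')|=T$.

Since $\gamma+1/4<1/2-\gamma$, these conclusions apply to every step of a retraining path. This proves part 1.

**Step 6: small samples fail.** Taking $h'=h$ in (2) shows that $\mathrm{PR}(h)<1/2-\gamma$ requires $|\mathrm{st}(h)|=T$.

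Draw the secrets at random, and condition on a sample of size $n<T$ and on the learner's randomness. The output $h$ is now fixed. At most $d_{\rm VC}G$ histories of length $T$ arise from its candidates. Fix one of them, $\sigma=((v_i,c_i))_{i\le T}$.

Each sampled individual is revoked for the first time at no more than one step of $\sigma$. Since $n<T$, some step $i$ revokes no new sampled individual. The sample then contains neither codeword $c_i$ nor codeword $c_i+1$ of the code at $\sigma_{<i}$.

The sampled tags form a set in $\mathcal T$, and the other codes are independent of this one. By Lemma A.4, $\mathrm{rk}^{\sigma_{<i}}(v_i)=c_i$ has conditional probability at most $1/b$. So $\sigma$ is valid with conditional probability at most $1/b$.

A union bound gives
$$\mathbb P[\mathrm{PR}(h)<1/2-\gamma]\le d_{\rm VC}G/b\le\gamma.$$
This holds on average over the secrets, and hence for some fixed choice of them, which proves part 2. ∎
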